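# A short proof of the conductance bound for order Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a poset of size $n$ have at least two linear extensions. Karzanov and Khachiyan showed that the conductance of its order Markov chain exceeds $2^{-3/2}n^{-5/2}$. We give a short, self-contained proof of the stronger bound $1/(4n^2)$, whose order was already known. The proof cuts the order polyhedron into pieces of equal volume and encloses each piece in a simplex; it uses no isoperimetric theorem. By the same cutting we also reprove their inequality $s>\min(u,v)/\operatorname{diam}Q$ for a surface of area $s$ dividing a convex body $Q$ into positive volumes $u$ and $v$.

## 1. Dissections of the order polyhedron and a lower bound on the conductance

Let $A$ be a partial order on $\{1,\dots,n\}$, and let $E$ be its set of linear extensions. We write $e\in E$ as the list $e(1),\dots,e(n)$ of the elements in increasing order. Two extensions are *neighbours* if they differ by an exchange of two consecutive entries. Note that neighbours disagree on the order of exactly one pair of elements. We assume that $|E|\ge2$, and hence $n\ge2$.

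The *order Markov chain* moves from $e$ to each of its neighbours with probability $1/(2n-2)$, and otherwise stays at $e$. For $X\subseteq E$, let $C(X)$ count the pairs of neighbours $e\in X$, $g\in E-X$. The *conductance* of the chain is

$$
\alpha=\frac1{2n-2}\,\min\Big\{\frac{C(X)}{|X|}\ \Big|\ X\subseteq E,\ 1\le|X|\le|E|/2\Big\}. \tag{1.1}
$$

The *order polyhedron* of $A$ is

$$
Q=\{x\in[0,1]^n \mid x_i\le x_j \text{ whenever } i<j \text{ in } A\}.
$$

Sorting the coordinates divides $Q$ into the simplexes $0\le x_{e(1)}\le\dots\le x_{e(n)}\le1$, $e\in E$, each of volume $1/n!$ (see [St]). Thus

$$
\operatorname{vol}Q=|E|/n!. \tag{1.2}
$$

The main theorem of Karzanov and Khachiyan [KK] is the inequality $\alpha>2^{-3/2}n^{-5/2}$. We prove it in the following form.

**Theorem 1.** *For a poset with $n$ elements and $|E|\ge2$, every nonempty set $X\subseteq E$ satisfies*

$$
\frac{C(X)}{|X|}\ \ge\ \Big(\frac{|E|}{|X|}\Big)^{1/n}-1. \tag{1.3}
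$$

*Consequently,*

$$
\alpha\ \ge\ \frac{2^{1/n}-1}{2n-2}\ >\ \frac1{4n^2}\ \ge\ 2^{-3/2}n^{-5/2}. \tag{1.4}
$$

**Remark 1.** The order $n^{-2}$ cannot be improved. As noted in [KK], a chain together with one isolated element has $\alpha=1/\big((2n-2)\lfloor n/2\rfloor\big)$.

The proof in [KK] rests on an isoperimetric inequality for convex bodies, which is derived there from the regularity theory of area-minimizing surfaces. Lovász and Simonovits [LS] obtained that inequality by reduction to one dimension. Dyer and Frieze [DF] sharpened it and extended it to arbitrary norms; in the maximum norm their version gives $\alpha\ge1/(2n(n-1))$, which is better than (1.4) by a constant factor. Such inequalities also follow from the Brunn–Minkowski theorem, as in Bobkov's work [Bo], and (1.3) itself can be reached in that way. Coupling [BD], [Wi] avoids geometry and gives a spectral gap of order $n^{-3}$, but the usual comparison of gap and conductance then yields only $\alpha=\Omega(n^{-3})$.

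Our contribution is therefore the proof and not the bound. It borrows the device by which Hadwiger and Ohmann [HO] proved the Brunn–Minkowski theorem: two sets are cut by parallel hyperplanes in the same proportion. Here one of the two sets is $X$, and cutting it just means comparing two elements of the poset. The whole argument consists of the following lemma and the volume formula for a simplex.

**Lemma 1.** *Let $X\subseteq E$ be nonempty, and let $K\subset\mathbb R^n$ be a convex polytope of positive volume. Then $K$ can be divided into convex polytopes $K(e)$, $e\in X$, of equal volume, with the following property. If $e,g\in X$ are neighbours, with $i$ before $j$ in $e$ and $j$ before $i$ in $g$, then*

$$
\max_{x\in K(e)}(x_i-x_j)+\max_{x\in K(g)}(x_j-x_i)\le0. \tag{1.5}
$$

*Proof.* We use induction on $|X|$; for $|X|=1$ the only piece is $K$. If $|X|>1$, choose a pair $i,j$ on whose order the members of $X$ do not all agree. Let $X'$ consist of the members in which $i$ precedes $j$, and let $X''=X-X'$. By continuity, there is a real $t$ such that the volumes of

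$$
K'=K\cap\{x_i-x_j\le t\},\qquad K''=K\cap\{x_i-x_j\ge t\}
$$

are in the ratio $|X'|:|X''|$. Apply the induction hypothesis to $X',K'$ and to $X'',K''$. All the pieces have volume $\operatorname{vol}K/|X|$, and (1.5) holds for neighbours in the same part. If $e\in X'$ and $g\in X''$ are neighbours, then the only pair on which they disagree is $i,j$, and the left side of (1.5) is at most $t+(-t)=0$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $K=Q$. For $e\in X$ and $1\le k\le n-1$, put

$$
b(e,k)=\max_{x\in K(e)}\big(x_{e(k)}-x_{e(k+1)}\big),\qquad b(e)=\sum_{k=1}^{n-1}b(e,k).
$$

We first bound $b(e)$ from below. For $x\in K(e)$, the $n$ numbers

$$
y_0=x_{e(1)},\qquad y_k=x_{e(k+1)}-x_{e(k)}+b(e,k)\quad(1\le k\le n-1)
$$

are nonnegative, and their sum is $x_{e(n)}+b(e)\le1+b(e)$. The affine map $x\mapsto y$ has determinant $\pm1$, so it carries $K(e)$, preserving volume, into a simplex of volume $(1+b(e))^n/n!$. By (1.2), $\operatorname{vol}K(e)=|E|/(n!\,|X|)$. Hence

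$$
b(e)\ge(|E|/|X|)^{1/n}-1\qquad\text{for every } e\in X. \tag{1.6}
$$

Next we bound the sum of all the $b(e,k)$ from above. Given $(e,k)$, let $g$ be the list $e$ with its entries $k$ and $k+1$ exchanged. There are three cases.

* If $g\notin E$, then $e(k)<e(k+1)$ in $A$. Since $K(e)\subseteq Q$, we have $b(e,k)\le0$.
* If $g\in X$, pair the term $b(e,k)$ with $b(g,k)$. By (1.5), their sum is at most $0$.
* If $g\in E-X$, then $b(e,k)\le1$, since $K(e)\subseteq[0,1]^n$. There are exactly $C(X)$ such terms.

Therefore $\sum_{e\in X}b(e)\le C(X)$, which together with (1.6) proves (1.3).

For $|X|\le|E|/2$, the right side of (1.3) is at least $2^{1/n}-1>(\ln2)/n>1/(2n)$. Now (1.4) follows from (1.1) and $n\ge2$. ∎

**Remark 2.** Two other papers use related ideas. Petrache and Gómez [PG] prove isoperimetric inequalities for graphs dual to triangulations by covering a convex body with cells and bounding the volume of each cell; their cells come from a discrete Neumann problem. Wang [Wa] analyses a different chain on $E$ by optimal transport onto $Q$. He uses the fact that the transported points obey the order constraints, as we do in the first case above.

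## 2. An application to partitions of convex bodies

Section 1 made no use of the isoperimetric inequality of [KK] and [LS]. We now show that it, too, follows from proportional cutting and the volume of a simplex. By *area* we mean $(n-1)$-dimensional Hausdorff measure.

**Theorem 2.** *Let $Q\subset\mathbb R^n$ be any compact convex set of volume $q>0$, partitioned into measurable sets $U$ and $V$ of positive volumes $u$ and $v$. Let $s$ be the area of $S=\partial U-\partial Q$. Then*

$$
s\operatorname{diam}Q\ \ge\ u\ln\frac qu+v\ln\frac qv\ \ge\ (2\ln2)\min(u,v)\ >\ \min(u,v). \tag{2.1}
$$

Bounds of this entropy form are due to Bobkov [Bo]. The best constant in front of $\min(u,v)$ is $2$; see [DF].

Call a finite union of $n$-dimensional convex polytopes a *polyhedral set*. A *cut* of such a set by a hyperplane replaces it by the closures of its parts in the two open half-spaces, both parts being nonempty. The following fact is due to Tverberg [Tv]; we include its proof.

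**Lemma 2.** *Every polyhedral set can be reduced to simplexes by finitely many cuts, each applied to one of the current pieces.*

*Proof.* Cutting along the facet hyperplanes of the constituent polytopes leaves convex pieces, so it suffices to treat a convex polytope $P$. We use induction on $n$, the case $n=1$ being trivial.

Put a vertex of $P$ at the origin, and let the facets missing this vertex be given by $\ell_1(x)=1,\dots,\ell_m(x)=1$, with $\ell_j$ linear. Cut along all the hyperplanes $\ell_i=\ell_j$, $i\ne j$. On each resulting piece one form $\ell_j$ is the largest, so the piece is the intersection of a polyhedral cone with $\{\ell_j\le1\}$. Being bounded, it is a pyramid with apex $0$. Reduce its base to simplexes by induction, and extend each of these cuts through the apex. ∎

For a polyhedral set $W$ with outer unit normal $\nu$, and a convex polytope $K$, put

$$
h_K(\nu)=\max_{x\in K}\langle x,\nu\rangle,\qquad I(W,K)=\int_{\partial W}h_K(\nu)\,ds.
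$$

The next lemma is the classical inequality of Minkowski and Wulff. We prove it by the argument of Section 1.

**Lemma 3.** *If $\operatorname{vol}K=\lambda^n\operatorname{vol}W$ with $\lambda>0$, then $I(W,K)\ge n\lambda\operatorname{vol}W$.*

*Proof.* We use induction on the number of cuts needed to reduce $W$ to simplexes.

Let $W$ be a simplex. As $\nu$ runs over its $n+1$ facet normals, the inequalities $\langle x,\nu\rangle\le h_K(\nu)$ define a homothetic simplex $z+\mu W$ containing $K$. Comparing volumes gives $\mu\ge\lambda$. By the divergence theorem,

$$
I(W,K)=\int_{\partial W}\langle z+\mu x,\nu\rangle\,ds=n\mu\operatorname{vol}W\ge n\lambda\operatorname{vol}W.
$$

Otherwise, let the first cut split $W$ into $W'$ and $W''$, and let $a$ be its unit normal pointing towards $W''$. Choose $t$ so that the volumes of $K'=K\cap\{\langle x,a\rangle\le t\}$ and $K''=K\cap\{\langle x,a\rangle\ge t\}$ are in the ratio $\operatorname{vol}W':\operatorname{vol}W''$.

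Up to sets of area zero, $\partial W'$ and $\partial W''$ consist of $\partial W$ and two copies of $W'\cap W''$. On the two copies the integrands add up to $h_{K'}(a)+h_{K''}(-a)\le t-t=0$. On $\partial W$ we use $h_{K'},h_{K''}\le h_K$. Hence, by induction,

$$
I(W,K)\ge I(W',K')+I(W'',K'')\ge n\lambda\operatorname{vol}W.\qquad∎
$$

*Proof of Theorem 2.* For $0\le w\le p$, write

$$
\Phi(p,w)=w\ln\frac pw+(p-w)\ln\frac p{p-w}.
$$

As a function of $w$, this is concave, vanishes at $0$ and $p$, and equals $p\ln2$ at $p/2$. This gives the second inequality in (2.1). It remains to prove that $s\operatorname{diam}Q\ge\Phi(q,u)$.

First let a convex polytope $P$ of volume $p$ be divided into polyhedral sets $W_1,W_2$ of volumes $w_1,w_2$, with common boundary $F$. Since $I(P,P)=np$, and $h_P(\nu)+h_P(-\nu)\le\operatorname{diam}P$ on $F$, we have

$$
I(W_1,P)+I(W_2,P)\le np+\operatorname{area}(F)\operatorname{diam}P.
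$$

By Lemma 3, $I(W_i,P)\ge nw_i(p/w_i)^{1/n}\ge nw_i+w_i\ln(p/w_i)$. Thus

$$
\operatorname{area}(F)\operatorname{diam}P\ge\Phi(p,w_1). \tag{2.2}
$$

The general case follows by approximation. We may assume that $s<\infty$. Let $\theta$ be a unit vector, and let $\varphi\ge0$ be smooth with compact support in $\operatorname{int}Q$. Then

$$
\Big|\int_U\partial_\theta\varphi\,dx\Big|\le\int_S\varphi\,ds. \tag{2.3}
$$

To see this, recall that the orthogonal projection of a Borel set onto a hyperplane, counted with multiplicity, has area at most that of the set [Fe, 2.10.11]. In particular, almost every line parallel to $\theta$ meets $S$ in finitely many points. Inside $\operatorname{int}Q$, the indicator $1_U$ can change along such a line only at those points. So the integral of $1_U\,\partial_\theta\varphi$ along the line is bounded in absolute value by the sum of $\varphi$ over those points. Integrating over the lines gives (2.3).

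Fix a convex polytope $P\subset\operatorname{int}Q$ of volume $p>0$. Let $f=1_U*\rho$, where $\rho$ is a smooth probability density supported in a ball about $0$ of radius less than $\operatorname{dist}(P,\partial Q)$. For $x\in P$, inequality (2.3) with $\varphi(y)=\rho(x-y)$ gives $|\nabla f(x)|\le\int_S\rho(x-y)\,ds_y$. Hence $\int_P|\nabla f|\le s$.

As the radius shrinks, $f\to1_U$ in $L^1(P)$. Moreover, each such $f$ can be approximated uniformly, together with its gradient, by linear interpolation on a fine triangulated cubic grid. We thus obtain continuous piecewise linear functions $f_m$ with

$$
f_m\to1_U\ \text{ in }L^1(P),\qquad \limsup_{m\to\infty}\int_P|\nabla f_m|\le s.
$$

Let $w_m(t)$ be the volume of $P\cap\{f_m\ge t\}$. For all but finitely many $t$, the level set $\{f_m=t\}$ either misses $P$ or divides it into two polyhedral sets. In the first case $\Phi(p,w_m(t))=0$, and in the second case (2.2) applies. Fubini's theorem on each linear piece of $f_m$ now gives

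$$
\operatorname{diam}Q\int_P|\nabla f_m|\ \ge\ \operatorname{diam}Q\int_0^1\operatorname{area}\big(P\cap\{f_m=t\}\big)\,dt\ \ge\ \int_0^1\Phi(p,w_m(t))\,dt.
$$

For each $t\in(0,1)$ we have $w_m(t)\to\operatorname{vol}(U\cap P)$. By bounded convergence, $s\operatorname{diam}Q\ge\Phi(p,\operatorname{vol}(U\cap P))$. Letting $P$ exhaust $\operatorname{int}Q$ completes the proof. ∎

## References

[Bo] S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.* 27 (1999), 1903–1921.

[BD] R. Bubley and M. Dyer, Faster random generation of linear extensions, *Discrete Math.* 201 (1999), 81–88.

[DF] M. Dyer and A. Frieze, Computing the volume of convex bodies: a case where randomness provably helps, *Proc. Sympos. Appl. Math.* 44 (1991), 123–169.

[Fe] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[HO] H. Hadwiger and D. Ohmann, Brunn-Minkowskischer Satz und Isoperimetrie, *Math. Z.* 66 (1956), 1–8.

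[KK] A. Karzanov and L. Khachiyan, On the conductance of order Markov chains, *Order* 8 (1991), 7–15.

[LS] L. Lovász and M. Simonovits, The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, *Proc. 31st IEEE Symposium on Foundations of Computer Science* (1990), 346–354.

[PG] M. Petrache and M. Gómez, Sharp discrete isoperimetric inequalities in periodic graphs via discrete PDE and semidiscrete optimal transport, arXiv:2012.11039 (2020).

[St] R. P. Stanley, Two poset polytopes, *Discrete Comput. Geom.* 1 (1986), 9–23.

[Tv] H. Tverberg, How to cut a convex polytope into simplices, *Geom. Dedicata* 3 (1974), 239–240.

[Wa] H. Wang, Optimal mixing of random-to-random shuffling on linear extensions, arXiv:2611.19829 (2026).

[Wi] D. B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, *Ann. Appl. Probab.* 14 (2004), 274–325.
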